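# LOW-DEGREE LIMITS OF CALIBRATION-ENHANCED POSITIVE-UNLABELED LEARNING UNDER NON-MONOTONE LABELING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In biased Positive-Unlabeled (PU) learning, the Function of Posterior (FOP) assumption lets the propensity score be any function of the class posterior. It was recently shown that if the probability of being labeled is also monotone in the posterior, then a naive classifier and a small fully labeled calibration set suffice for learning. We determine the cost of dropping monotonicity, for standard Gaussian features in dimension $d$ and a logistic posterior with slope $b$. Each label frequency $c$ outside a countable set determines an integer $k$, and $k\sim\log^2(1/c)/(2b^2)$ as $c\to0$. For $k\ge2$ and $d^\mu$ calibration observations, $0<\mu<1$, the critical number of PU observations is $d^{\nu^*}$, where $\nu^*=1+(k-2)\min\{1/2,1-\mu\}$. For any larger exponent, a polynomial-time procedure is consistent under every FOP mechanism with frequency $c$. For any smaller exponent, there is such a mechanism under which no low-degree polynomial in the PU features has asymptotically smaller squared error than a constant, however it uses the calibration set. Without computational restrictions, any exponent above one suffices. The lower bound is unconditional for polynomials of degree up to a small power of $d$. It is not a statement about all polynomial-time algorithms.

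## 1 INTRODUCTION

### 1.1 MOTIVATION

Positive-unlabeled (PU) learning concerns binary classification when only some positive instances carry a label and all other instances are unlabeled (Bekker and Davis, 2020). The chance that a positive instance is labeled, called the propensity score, usually depends on its features. Standard methods fit the propensity score and the classifier in turn, which is expensive (Bekker et al., 2019; Gong et al., 2021).

Anonymous (2026) proposed a much cheaper method, PUCal. It first fits the non-traditional classifier (NTC), which treats unlabeled instances as negative, and then calibrates its output on a small fully labeled sample. The method rests on the Function of Posterior (FOP) assumption (Teisseyre et al., 2025). Its guarantees also require that the probability of being labeled be strictly monotone in the posterior.

This second condition can fail, for example when the most obvious cases of abuse are handled automatically and seldom appear in user reports. One may hope that it is only technical, since the calibration set contains true labels that could resolve the ambiguity. This leads to our question: does a small calibration set make learning inexpensive under FOP alone, and if not, how large must it be?

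### 1.2 CONTRIBUTION

We study Gaussian features and a logistic posterior, with $n$ PU observations and $n_{cal}$ calibration observations, where $n_{cal}$ is much smaller than the dimension $d$. For a fixed label frequency $c$, outside a countable set and below a fixed critical value, we prove matching bounds at

$$n\approx d\cdot\min\Big\{\sqrt d,\ \frac{d}{n_{cal}}\Big\}^{k-2},\qquad k\sim\frac{\log^2(1/c)}{2b^2}\quad(c\to0).\tag{1}$$

The bounds match in the exponent of $d$ and refer to the worst FOP mechanism. The upper bound is a polynomial-time procedure. The lower bound covers low-degree polynomials in the PU features, whose coefficients may depend arbitrarily on the labels, the calibration set and the test point.

Thus the first $\sqrt d$ calibration observations do not change the exponent. Beyond that point, multiplying $n_{cal}$ by a factor divides the critical $n$ by the $(k-2)$-th power of that factor. For fixed $b$, no calibration set of size $d^\mu$, $\mu<1$, keeps the exponent bounded as $c\to0$. The hard propensity score is a fixed polynomial of the posterior, bounded away from 0 and 1, and it may be known to the learner. Estimating it is therefore not the source of the difficulty.

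The closest results concern single-index models. Without side information, Damian et al. (2024) identified $d^{k/2}$ as the threshold for generative exponent $k$. They gave a partial-trace algorithm, together with statistical query and low-degree detection lower bounds. Building on Ben Arous et al. (2021), Jones-McCormick et al. (2025) showed that online SGD started at overlap $d^{-\zeta}$ succeeds with about $d^{1+2\zeta(k-2)}$ observations, where $k$ is the information exponent. These are the two branches of (1), and our upper bound combines these known ideas.

Our main contribution is the lower bound, which shows that no low-degree use of the two samples improves on the better branch. For $n_{cal}\gg\sqrt d$, detection is easier than estimation (Remark 1), so we bound the estimation error directly. We do so by comparison with an additive Gaussian model, to which the cumulant method of Schramm and Wein (2022) applies. Fu and Sohn (2026) study low-degree estimation thresholds in tensor PCA, and Azar and Nadler (2024) study low-degree trade-offs between two kinds of data in sparse Gaussian mixtures.

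Our second contribution is the dependence of $k$ on $c$, including its constant. Moment matching by duality has been used for one-sided noise before. Diakonikolas et al. (2024) obtained an exponent of order $\log(1/\alpha)$, with unspecified constants, for reliable learning of halfspaces with bias $\alpha$. Diakonikolas et al. (2026) proved related statistical query bounds for multi-index models. These bounds do not involve a calibration set.

## 2 BACKGROUND

### 2.1 BIASED PU LEARNING

An instance is a triple $(\mathbf x,y,s)$ consisting of features, a class and a label indicator, with $s\le y$. We write $y(\mathbf x)=p(y=1|\mathbf x)$, $s(\mathbf x)=p(s=1|\mathbf x)$ and $e(\mathbf x)=p(s=1|\mathbf x,y=1)$, so that $s(\mathbf x)=y(\mathbf x)e(\mathbf x)$. Throughout,

$$\mathbf x\sim N(0,I_d),\qquad y(\mathbf x)=f(\beta^\top\mathbf x),\qquad f(z)=\sigma(b_0+bz).$$

Here $\sigma$ is the logistic function, $b>0$ and $b_0$ are fixed, and the unit vector $\beta$ is unknown. Let $Z\sim N(0,1)$. The class prior is $\pi=Ef(Z)$, and the label frequency is $c=p(s=1|y=1)$.

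The learner receives two independent iid samples, $\mathcal D_{PU}=\{(\mathbf x_i,s_i)\}_{i=1}^n$ and $\mathcal D_{cal}=\{(\mathbf x_i^{cal},y_i^{cal})\}_{i=1}^{n_{cal}}$. The error is measured at an independent test point $\mathbf x$.

### 2.2 ASSUMPTIONS ON THE LABELING MECHANISM

**Assumption (FOP).** *There is a measurable $g:(0,1)\to(0,1)$ such that $e(\mathbf x)=g(y(\mathbf x))$.*

Under FOP, $s(\mathbf x)=\phi(\beta^\top\mathbf x)$, where $\phi=f\cdot g(f)$ and $E\phi(Z)=c\pi$. Let $H_r$ be the orthonormal Hermite polynomials for $N(0,1)$, and put

$$a_r=E[\phi(Z)H_r(Z)].$$

If $w(t)=tg(t)$ is strictly monotone, as in Theorem 1 of Anonymous (2026), then $a_1\ne0$. In general $a_1$ may vanish. For $b_0=0$ and $g(t)=1-t$, the function $\phi$ is even, and the population logistic NTC is constant.

The constraint $\phi\le f$ limits how many coefficients can vanish. We define the *critical frequencies*

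$$c_k=\pi^{-1}\max\big\{E\phi(Z):\ 0\le\phi\le f,\ \ a_1=\dots=a_{k-1}=0\big\}.\tag{2}$$

The maximum is attained, because $\{0\le\phi\le f\}$ is weakly compact in $L^2(N(0,1))$. We have $1=c_1\ge c_2\ge\cdots$, and these numbers do not depend on $d$.

### 2.3 POLYNOMIAL ESTIMATORS

An *estimator of degree $D$* has the form $\widehat y(\mathbf x)=P(\mathbf x_1,\dots,\mathbf x_n)$, where $P$ is a polynomial of total degree at most $D$. Its coefficients may be arbitrary measurable functions of $\mathbf x$, $s_1,\dots,s_n$ and $\mathcal D_{cal}$. They may also depend on $f$ and $g$.

Such polynomials are a standard model of efficient estimation. They include moment methods and approximate many spectral and message passing algorithms (Schramm and Wein, 2022). For $\mu\in(0,1)$ we write

$$\nu^*=1+(k-2)_+\min\{1/2,\,1-\mu\},\qquad \eta=d^{-\min\{1/2,\,1-\mu\}}.$$

In all statements about large $d$, the quantities $b,b_0,c,k,\mu,\nu$ are fixed.

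## 3 LIMITS OF LEARNING VIA CALIBRATION

### 3.1 CRITICAL LABEL FREQUENCIES

The first theorem describes how fast the critical frequencies decrease. It is proved in Appendix A.1.

**Theorem 1.** *All $c_k$ are positive, and $\log(1/c_k)=(1+o(1))\,b\sqrt{2k}$ as $k\to\infty$.*

Hence every $c\in(0,1)$ outside the sequence $(c_k)$ satisfies $c_{k+1}<c<c_k$ for exactly one $k$. The next lemma describes the mechanisms on either side of a critical frequency.

**Lemma 1.** *(i) If $0<c<c_k$, there is a polynomial $g:[0,1]\to(0,1)$ with label frequency $c$ and $a_1=\dots=a_{k-1}=0$.*

*(ii) If $c>c_{k+1}$, there is $\delta_0>0$ such that every FOP mechanism with label frequency at least $c$ has $\max_{1\le r\le k}|a_r|\ge\delta_0$.*

*Proof.* (i) The vectors $(a_0,\dots,a_{k-1})$ produced by polynomials $g:[0,1]\to(0,1)$ form a convex set. Suppose that it does not contain $(c\pi,0,\dots,0)$. By separation, there is a nonzero polynomial $p$ of degree less than $k$ such that

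$$E[\phi(Z)p(Z)]\le c\pi\,Ep(Z)$$

for all the corresponding $\phi$. Since $f$ is injective, every $\phi$ with $0\le\phi\le f$ equals $f\cdot g(f)$ for a measurable $g$ with values in $[0,1]$. Such a $g$ can be approximated, in $L^2$ of the law of $f(Z)$, by polynomials with values in $(0,1)$. The inequality therefore holds whenever $0\le\phi\le f$.

Taking $\phi=0$ gives $Ep\ge0$. Taking the maximizer in (2) gives $(c_k-c)Ep\le0$. Thus $Ep=0$. Taking $\phi=f1_{\{p>0\}}$ now gives $p\le0$, so $p=0$, a contradiction.

(ii) The set $\{0\le\phi\le f,\ E\phi\ge c\pi\}$ is weakly compact. The function $\max_{1\le r\le k}|a_r|$ is weakly continuous, and by (2) it has no zero on this set. □

### 3.2 ESTIMATION ERROR LOWER BOUND

We now state the main result. It holds for every bounded function of the index, in particular for $y(\mathbf x)$, for $s(\mathbf x)$ and for the Bayes decision rule.

**Theorem 2.** *Let $k\ge2$, $0<c<c_k$, $\mu\in(0,1)$ and $\nu<\nu^*$. Let $g$ be the mechanism from Lemma 1(i), and let $\beta$ be uniform on the unit sphere. There is $\delta>0$ such that the following holds for all sufficiently large $d$. If $n\le d^\nu$ and $n_{cal}\le d^\mu$, then for every measurable $\psi:\mathbb R\to[0,1]$ and every estimator $\widehat y$ of degree at most $d^\delta$,*

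$$E\big(\widehat y(\mathbf x)-\psi(\beta^\top\mathbf x)\big)^2\ \ge\ \operatorname{Var}\psi(Z)-7\eta.$$

For $\psi=f$, the leading term is the error of the constant prediction $\pi$, while $\eta\to0$.

The full proof is in Appendix A.2. Here we give the step that replaces PU data by an additive Gaussian model. Given $\beta$ and $s_i$, the density of $\mathbf x_i$ relative to $N(0,I_d)$ is $L_{s_i}(\beta^\top\mathbf x_i)$, where

$$L_1=\frac{\phi}{c\pi},\qquad L_0=\frac{1-\phi}{1-c\pi}.$$

The density $L_1$ is not bounded away from zero, because $\phi\le f$. We handle this by hypercontractivity.

**Lemma 2.** *Let $g$ be as in Lemma 1(i). There is a constant $C$, depending only on $f$ and $g$, with the following property. Fix $D$ and $s_1,\dots,s_n$. Let $\beta$ have any distribution on the sphere, and given $\beta$ let the $\mathbf x_i$ be independent with the densities above. There is a vector-valued function $X(\beta)$ satisfying*

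$$\langle X(\beta),X(\beta')\rangle=\sum_{r=k}^DA_r(\beta^\top\beta')^r,\qquad 0\le A_r\le Cn2^r,\tag{3}$$

*such that for every polynomial $P$ of degree at most $D$ there is a polynomial $F$ of degree at most $D$ with*

$$E\big(P(\mathbf x_1,\dots,\mathbf x_n)-T\big)^2\ge E\big(F(X(\beta)+G)-T\big)^2$$

*for all bounded $T=T(\beta)$. Here $G$ is an independent standard Gaussian vector.*

*Proof.* Since $g$ is bounded away from 0 and 1, and $1/f(z)=1+e^{-b_0-bz}$, the constant $B=\max_s(EL_s(Z)^{-3})^{1/3}$ is finite. Let $p=\sum_\alpha p_\alpha H_\alpha$ be a polynomial on $\mathbb R^d$, written in the orthonormal product Hermite basis. The Gaussian hypercontractive inequality (Nelson, 1973) gives the first inequality below, and Hölder's inequality gives the second:

$$\sum_\alpha2^{-|\alpha|}p_\alpha^2\le\big(E|p(\mathbf x)|^{3/2}\big)^{4/3}\le B\,E\big[p(\mathbf x)^2L_s(\beta^\top\mathbf x)\big].$$

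In this display $\beta$ is fixed and $\mathbf x\sim N(0,I_d)$. Apply it to $p$ minus its mean under the density $L_s$, and drop the term $\alpha=0$. It follows that, given $\beta$, the covariance matrix of $\mathbf H_i=(H_\alpha(\mathbf x_i))_{1\le|\alpha|\le D}$ dominates

$$\Sigma=\operatorname{diag}\big(B^{-1}2^{-|\alpha|}\big).$$

Let $M_i(\beta)$ be the conditional mean of $\mathbf H_i$. Its coordinate $\alpha$, with $|\alpha|=r$, equals $a_{s_i,r}\sqrt{r!/\alpha!}\,\beta^\alpha$, where $a_{s,r}=E[L_s(Z)H_r(Z)]$. These coefficients vanish for $1\le r<k$, and $a_{s,r}^2\le EL_s(Z)^2<\infty$.

The Hermite expansion writes $P$ as a polynomial of degree at most $D$ in $\mathbf H_1,\dots,\mathbf H_n$ that is affine in each $\mathbf H_i$. Replace these vectors, one at a time, by $M_i(\beta)+\Sigma^{1/2}G_i$, with independent standard Gaussian $G_i$. Given $\beta$ and the other vectors, each replacement preserves the mean of $P-T$ and does not increase its variance. The squared error therefore does not increase.

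Finally, put $X(\beta)=(\Sigma^{-1/2}M_i(\beta))_{i\le n}$. The multinomial theorem gives (3) with $A_r=B2^r\sum_ia_{s_i,r}^2$. □

**Remark 1.** *Suppose that $a_k\ne0$ and $\mu>1/2$. The calibration set yields a unit vector $u$ with $(u^\top\beta)^2$ of order $n_{cal}/d$, and $E[sH_k(u^\top\mathbf x)]=a_k(u^\top\beta)^k$. Dependence between $s$ and $\mathbf x$ is thus detectable once $n\gg(d/n_{cal})^k$. This is below $d^{\nu^*}$, so hardness of detecting that dependence cannot yield Theorem 2.*

### 3.3 A PROCEDURE ATTAINING THE BOUND

The procedure uses tensor power iteration (Richard and Montanari, 2014) and partial traces (Hopkins et al., 2016; Damian et al., 2024). Let $\mathrm{He}_r(\mathbf x)=(-1)^r\gamma(\mathbf x)^{-1}\nabla^r\gamma(\mathbf x)$ be the Hermite tensor, where $\gamma$ is the standard Gaussian density. For $2\ell+j=r-1$, an *$(\ell,j)$-update* replaces a unit vector $u$ by $W/\|W\|$, where

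$$W=\frac1{n'}\sum_is_i\,\mathrm{He}_r(\mathbf x_i)\big[I_d^{\otimes\ell}\otimes u^{\otimes j}\big]\in\mathbb R^d.$$

The brackets denote contraction, and the sum runs over a fresh batch of $n'$ PU observations. The zero vector is normalized arbitrarily. For $\nu>\nu^*$, put $\tau=\nu-\nu^*$, $K=\lceil2/\tau\rceil+1$ and $n'=\lfloor n/(K+1)\rfloor$.

**Step 1.** Let $u_0$ be the normalized sum of $y_i^{cal}\mathbf x_i^{cal}$ over the first half of $\mathcal D_{cal}$.

**Step 2.** For each $r=1,\dots,k$ separately, start from $u_0$ and obtain $u^{(r)}$ as follows.

- If $\mu>1/2$, make $K$ updates of type $(0,r-1)$.
- If $\mu\le1/2$ and $r$ is odd, make one update of type $((r-1)/2,0)$, followed by $K$ updates of type $(0,r-1)$.
- If $\mu\le1/2$ and $r$ is even, make $K$ updates of type $(r/2-1,1)$.

**Step 3.** For each of the $2k$ vectors $u=\pm u^{(r)}$, fit an isotonic regression of $y$ on $u^\top\mathbf x$ using the second half of $\mathcal D_{cal}$. Return the fit with the smallest empirical squared error.

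The procedure does not need to know $g$, $b$ or $b_0$. Its guarantee is proved in Appendix A.3.

**Theorem 3.** *Let $k\ge1$, $c>c_{k+1}$, $\mu\in(0,1)$, $n_{cal}=\lceil d^\mu\rceil$ and $n=\lceil d^\nu\rceil$.*

*(i) If $\nu>\nu^*$, the procedure runs in time polynomial in $d$, and $E(\widehat y(\mathbf x)-y(\mathbf x))^2\to0$. The convergence is uniform over $\beta$ and over all FOP mechanisms with label frequency at least $c$.*

*(ii) If $\nu>1$, an estimator based on exhaustive search has the same uniform consistency.*

The three theorems together give (1).

**Corollary 1.** *Let $k\ge2$, $c_{k+1}<c<c_k$ and $n_{cal}=\lceil d^\mu\rceil$ with $\mu\in(0,1)$. For $n=\lceil d^\nu\rceil$ with $\nu>\nu^*$, the posterior is consistently estimable in polynomial time under every FOP mechanism with frequency $c$. For $\nu<\nu^*$, there are such a mechanism and $\delta>0$ for which estimators of degree $d^\delta$ do not improve asymptotically on a constant, on average over $\beta$. As $c\to0$,*

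$$\nu^*=(1+o(1))\,\frac{\log^2(1/c)}{2b^2}\,\min\{1/2,\,1-\mu\}.$$

The rounding in the corollary is immaterial, since $\nu^*$ is continuous in $\mu$.

**Remark 2.** *The proof of Theorem 3 uses $c>c_{k+1}$ only through Lemma 1(ii). For a fixed mechanism with strictly monotone $w$, we have $a_1\neq0$, so the procedure with $k=1$ is consistent for every $\nu>1$. The larger exponents are therefore due to non-monotone labeling.*

**Remark 3.** *PUCal withholds the calibration set while the NTC is trained. Under the mechanism of Theorem 2, taking $n_{cal}=0$ and $\psi=\phi$ shows that a low-degree first stage of this kind predicts $s(\mathbf x)$ asymptotically no better than a constant when $\nu<k/2$. If $c_{k+1}<c<c_k$, $k\ge3$ and $\mu>1/2$, our procedure is consistent in the nonempty range $\nu^*<\nu<k/2$. It achieves this by using calibration data before PU training.*

## 4 CONCLUSIONS

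Monotonicity is not a technical condition in the calibration approach to PU learning. In the Gaussian logistic model, FOP alone permits consistent estimation from $d^{1+\varepsilon}$ PU observations and a small calibration set. Low-degree estimators, however, need the worst-case sample size (1), whose exponent grows as $\log^2(1/c)$. Calibration data lower this exponent only when their number exceeds $\sqrt d$.

The results have three limitations. They identify exponents for fixed $c$ and do not decide the boundary cases $c=c_k$ and $\nu=\nu^*$. They assume Gaussian features and a logistic posterior. Finally, the lower bound concerns the squared error of polynomial estimators, and we do not prove it for their nonlinear transformations or for all efficient algorithms. A reduction from a standard hardness assumption that preserves the dependence on $n_{cal}$ would be of interest.

## A SUPPLEMENTARY MATERIAL

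### A.1 PROOF OF THEOREM 1

The equality constraints in (2) say that $E[\phi p]=E\phi\cdot Ep$ for all polynomials $p$ of degree less than $k$.

**Upper bound on $c_k$.** Let $\ell=\lfloor(k-1)/2\rfloor$ and $t=(\ell-\ell^{4/5})^{1/2}$. Consider

$$q_\infty(z)=e^{-tz-t^2}=e^{-t^2/2}\sum_{r\ge0}\frac{(-t)^r}{\sqrt{r!}}H_r(z),$$

and let $q$ be its truncation at degree $\ell$. The squared coefficients are the Poisson probabilities with mean $t^2$. The Poisson tail bound gives

$$\varepsilon:=E(q-q_\infty)^2\le\exp(-\ell^{3/5}/2),\qquad Eq^2=1-\varepsilon.$$

The function $q_\infty^2$ is the density of $N(-2t,1)$ relative to $N(0,1)$, and $f(z)\le\min\{1,e^{b_0+bz}\}$. For the maximizer $\phi$ in (2), we obtain

$$\pi c_k(1-\varepsilon)=E[\phi q^2]\le2E[fq_\infty^2]+2\varepsilon\le2e^{b_0+b^2/2-2bt}+2\varepsilon.$$

Since $2t\sim\sqrt{2k}$, this gives $c_k\le e^{-(1-o(1))b\sqrt{2k}}$.

**Lower bound on $c_k$.** We first prove a restricted range inequality of the type studied by Mhaskar and Saff (1984). Let $Q(z)=p(z)e^{-z^2/2}$ with $\deg p\le k$. In this paragraph, norms refer to Lebesgue measure. The function $Q$ is a combination of the orthonormal Hermite functions $\varphi_0,\dots,\varphi_k$. These satisfy $|\varphi_r|\le1$ (Indritz, 1961) and

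$$z\varphi_r=\sqrt{(r+1)/2}\,\varphi_{r+1}+\sqrt{r/2}\,\varphi_{r-1}.$$

The first fact gives $\|Q\|_\infty\le\sqrt{k+1}\|Q\|_2$, and hence $\|Q\|_2\le\sqrt{k+1}\|Q\|_1$. The second gives $\|z^jQ\|_2\le(2k+2j)^{j/2}\|Q\|_2$. Take $j=\lceil k^{2/3}\rceil$ and $R^2=2k+4j$. By the Cauchy–Schwarz inequality, for large $k$,

$$\int_{|z|>R}|Q|\le\sqrt{2R(k+1)}\Big(\frac{k+j}{k+2j}\Big)^{j/2}\|Q\|_1\le\frac12\|Q\|_1.$$

Consequently, $|E[p1_{\{|Z|>R\}}]|\le E[|p|1_{\{|Z|\le R\}}]$ whenever $\deg p\le k$. By the Hahn–Banach theorem, there is a function $v$ with $|v|\le1$ such that $E[p1_{\{|Z|>R\}}]=E[pv1_{\{|Z|\le R\}}]$ for all these $p$. Define

$$\phi=\tfrac12f(-R)(1+v)1_{[-R,R]}.$$

Then $0\le\phi\le f$ and $E[\phi p]=\frac12f(-R)Ep$, so $\phi$ is feasible in (2). Therefore

$$\pi c_k\ge\tfrac12f(-R)=e^{-(1+o(1))b\sqrt{2k}}.$$

This is positive for large $k$. Since $(c_k)$ is nonincreasing, every $c_k$ is positive. □

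### A.2 PROOF OF THEOREM 2

We use Theorem 2.2 of Schramm and Wein (2022) in the following form. Let $(X,T)$ be bounded, and let $G$ be an independent standard Gaussian vector. Every polynomial $F$ of degree at most $D$ satisfies

$$E(F(X+G)-T)^2\ge\operatorname{Var}T-\sum_{t=1}^D\frac1{t!}\sum_{i_1,\dots,i_t}\operatorname{cum}(T,X_{i_1},\dots,X_{i_t})^2,\tag{4}$$

where $\operatorname{cum}$ denotes the joint cumulant. The result is stated there for $T$ a function of $X$. The general case follows by replacing $T$ with $E[T|X]$, which leaves these cumulants unchanged and lowers both sides by the same amount.

**Lemma 3.** *Let $\xi$ be uniform on $\{\pm1\}^N$. Suppose that*

$$\langle X(\xi),X(\xi')\rangle=\sum_{j=0}^D\Lambda_j(\xi^\top\xi'/N)^j,$$

*where all $\Lambda_j\ge0$, and $\Lambda_j\le\epsilon4^jN\eta^{2-j+(j-k)_+}$ for $j\ge1$. Assume also that*

$$N\eta^2\ge\tfrac12,\qquad128D^4\eta\le1,\qquad(k+1)(64D^4)^k\epsilon\le1.$$

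*Then $E(F(X+G)-T)^2\ge(1-2\eta)\operatorname{Var}T$ for every $T=T(\xi)$ and every polynomial $F$ of degree at most $D$.*

*Proof.* The inner sum in (4) is invariant under linear isometries of the span of $X$. We may therefore compute it for the vector with coordinates

$$\sqrt{\Lambda_jN^{-j}}\ \xi^I,\qquad I\in\{1,\dots,N\}^j,\quad0\le j\le D,$$

where $\xi^I$ is the product of the coordinates listed in $I$. This vector has the same inner products as $X$. The constant coordinate $j=0$ contributes nothing.

Write $T=\sum_ST_S\xi^S$, where $S$ ranges over subsets of $\{1,\dots,N\}$. Consider $\operatorname{cum}(\xi^S,\xi^{I_1},\dots,\xi^{I_t})$ with $t\ge1$. Let the tuples have lengths $j_1,\dots,j_t\ge1$ and total length $J\le D^2$. Let $q$ be the number of distinct indices outside $S$ that occur in them. If the cumulant is nonzero, then $S\neq\emptyset$ and two further conditions hold.

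*Parity.* Changing the sign of a coordinate preserves the law of $\xi$. Hence $S$ is exactly the set of indices occurring an odd number of times in $I_1,\dots,I_t$. In particular,

$$J\ge|S|+2q\ge1+2q.$$

*Connectivity.* A cumulant vanishes if its arguments split into two independent groups. Hence the tuples can be ordered so that each meets $S$ or an earlier tuple. Each then adds at most $j_i-1$ new indices, so

$$\Delta:=J-t-q\ge0.$$

By parity, a given sequence of tuples contributes for only one $S$. The sum subtracted in (4) therefore equals $\sum_{S\ne\emptyset}T_S^2\Gamma_S$, where $\Gamma_S$ is the same sum for the target $\xi^S$. It remains to prove that $\Gamma_S\le2\eta$.

Fix $S$, the lengths and $q$. Since $|S|+q\le J$, there are at most $N^qJ^J$ contributing sequences. The partition formula for cumulants bounds each cumulant in absolute value by $\sum_{\mathcal P}(|\mathcal P|-1)!\le(t+1)^t$, where $\mathcal P$ ranges over partitions of $t+1$ elements. The total contribution, before division by $t!$, is at most

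$$J^J(t+1)^{2t}\,4^J\epsilon^t\cdot N^{q+t-J}\eta^{2t-J}\cdot\prod_{i=1}^t\eta^{(j_i-k)_+}.$$

The two conditions give $2t-J=J-2q-2\Delta\ge1-2\Delta$. Thus

$$N^{q+t-J}\eta^{2t-J}\le\eta\,(N\eta^2)^{-\Delta}\le2^J\eta.$$

Moreover, $J^J\le D^{2J}$ and $(t+1)^{2t}\le(2D)^{2J}$, and $q$ takes at most $J\le2^J$ values. Summing over $q$, the lengths and $t$, we obtain

$$\Gamma_S\le\eta\sum_{t\ge1}\frac1{t!}\Big(\epsilon\sum_{j\ge1}(64D^4)^j\eta^{(j-k)_+}\Big)^t.$$

By the assumptions, the expression in parentheses is at most $\epsilon(k+1)(64D^4)^k\le1$. Hence $\Gamma_S\le(e-1)\eta\le2\eta$. □

*Proof of Theorem 2.* We first reveal enough information to account for every possible use of the calibration set. Let $V$ be the span of the calibration features and $\beta_V$ the projection of $\beta$ onto $V$. Put $\rho=\|\beta_V\|$ and $N=d-n_{cal}$. For large $d$ we have $N\ge d/2$, and therefore $N\eta^2\ge1/2$.

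The calibration labels depend on $\beta$ only through $\beta_V$. Given $\mathcal D_{cal}$ and $\beta_V$, the direction of $\beta-\beta_V$ is uniform in $V^\perp$. We can thus generate $\beta$ as

$$\beta=\beta_V+\sqrt{1-\rho^2}\;U\xi/\sqrt N.$$

Here the columns of $U$ are a uniformly random orthonormal basis of $V^\perp$, and $\xi$ is uniform on $\{\pm1\}^N$ and independent of $(\mathcal D_{cal},\beta_V,U)$. Let

$$\mathcal A=(\mathcal D_{cal},\beta_V,U,s_1,\dots,s_n,\mathbf x).$$

The law of $(s_1,\dots,s_n,\mathbf x)$ does not depend on $\beta$. Given $\mathcal A$, the vector $\xi$ is therefore still uniform, the coefficients of the estimator are fixed, and $T=\psi(\beta^\top\mathbf x)$ is a function of $\xi$.

The variable $\rho^2$ is zero if $n_{cal}=0$, and otherwise has the Beta$(n_{cal}/2,N/2)$ distribution. Its mean is $n_{cal}/d\le\eta$ and its variance is at most $2\eta/d$. Chebyshev's inequality gives

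$$P(\rho^2>2\eta)\le\frac2{d\eta}\le2\eta.\tag{5}$$

Now condition on $\mathcal A$ with $\rho^2\le2\eta$, and apply Lemma 2 with $D=\lfloor d^\delta\rfloor$. For two values $\xi,\xi'$ we have

$$\beta^\top\beta'=\rho^2+(1-\rho^2)\,\xi^\top\xi'/N.$$

Expanding (3), we obtain a kernel of the form required in Lemma 3. For $\eta\le1/16$, its coefficients satisfy

$$0\le\Lambda_j\le Cn\sum_{r\ge\max\{j,k\}}2^r\binom rj(2\eta)^{r-j}\le2C8^k\,n\,4^j\eta^{(k-j)_+}.$$

We also have $n\le2d^{\nu-\nu^*}N\eta^{2-k}$ and $(k-j)_+-k=(j-k)_+-j$. The bound on $\Lambda_j$ in Lemma 3 therefore holds with $\epsilon=4C8^kd^{\nu-\nu^*}$. Its remaining assumptions hold for large $d$, provided that

$$0<\delta<\min\Big\{\frac18,\ \frac{1-\mu}4,\ \frac{\nu^*-\nu}{4k}\Big\}.$$

Lemmas 2 and 3, inequality (5) and the bound $\operatorname{Var}(T|\mathcal A)\le1$ yield

$$E(\widehat y(\mathbf x)-T)^2\ge E\operatorname{Var}(T|\mathcal A)-4\eta.\tag{6}$$

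It remains to show that $\mathcal A$ itself says little about $T$. Let $\beta'$ be defined as $\beta$, with an independent copy $\xi'$ in place of $\xi$. Let $\psi_r$ be the Hermite coefficients of $\psi$, so that $\sum_r\psi_r^2\le1$. Since $\mathbf x$ is independent of $(\beta,\beta')$,

$$E\big[(E[T|\mathcal A])^2\big]=E\big[\psi(\beta^\top\mathbf x)\psi(\beta'^\top\mathbf x)\big]=E\sum_{r\ge0}\psi_r^2(\beta^\top\beta')^r\le\psi_0^2+E|\beta^\top\beta'|.$$

The last term is at most $n_{cal}/d+N^{-1/2}\le3\eta$. Hence $E\operatorname{Var}(T|\mathcal A)\ge\operatorname{Var}\psi(Z)-3\eta$, and (6) completes the proof. □

### A.3 PROOF OF THEOREM 3

By Lemma 1(ii), some $r\le k$ has $|a_r|\ge\delta_0$. We follow the run for this $r$. Put $\lambda=\log d$. For a unit vector $u$, write $\omega=|u^\top\beta|$ and $\chi=\omega/\sqrt{1-\omega^2}$, and note that $\omega\ge\min\{1,\chi\}/\sqrt2$. All estimates below are uniform over $\beta$ and the mechanism.

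**One update.** For a tensor $A$ of order $r$, Hermite orthogonality gives

$$E[s\,\mathrm{He}_r(\mathbf x)]=\sqrt{r!}\,a_r\beta^{\otimes r},\qquad E\langle\mathrm{He}_r(\mathbf x),A\rangle^2\le r!\,\|A\|_F^2.$$

Given $u$, an $(\ell,j)$-update therefore has the form

$$W=\sqrt{r!}\,a_r(u^\top\beta)^j\beta+\zeta.$$

Here $E(v^\top\zeta)^2\le\varsigma^2:=r!\,d^\ell/n'$ for every fixed unit vector $v$. With probability at least $1-2/\lambda^2$, both $|\beta^\top\zeta|\le\lambda\varsigma$ and $\|\zeta\|\le\lambda\varsigma\sqrt d$. Define

$$\Theta=\omega^j\sqrt{n'/d^{\ell+1}},$$

so that the signal term has length $|a_r|\Theta\varsigma\sqrt d$. If $\Theta\ge\lambda^2/\sqrt d$ and $d$ is large, then $|\beta^\top W|$ is at least half of this length. The updated vector consequently satisfies

$$\chi_{\rm new}\ge\frac{\delta_0\Theta}{2\lambda}\ge\frac{\Theta}{\lambda^2}.\tag{7}$$

The number of updates is fixed, so all the required events hold together with probability tending to one.

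**Initialization.** Step 1 is a $(0,0)$-update with $y$ in place of $s$, and $E[f(Z)Z]>0$. Here $\Theta$ is of order $d^{(\mu-1)/2}$, so (7) gives

$$\omega\ge d^{(\mu-1)/2}/\lambda^3\ge d^{-1/2}.$$

If $\mu>1/2$, this says that $\omega\ge\sqrt\eta/\lambda^3$. If $\mu\le1/2$ and $r$ is odd, the preliminary update has $\Theta=\sqrt{n'/d^{(r+1)/2}}$. Since $\nu^*\ge r/2$, this is at least a constant times $d^{\tau/2-1/4}$. After that update, $\omega\ge d^{-1/4}=\sqrt\eta$.

**Iteration.** For updates of type $(0,r-1)$, suppose that $\omega\ge\sqrt\eta/\lambda^3$. Since $n'/d$ is of order $d^\tau\eta^{-(k-2)_+}$,

$$\Theta\ge\omega\cdot\omega^{(k-2)_+}\sqrt{n'/d}\ge\omega\,d^{\tau/2}/\lambda^{3k}.$$

For updates of type $(r/2-1,1)$, we have $\Theta=\omega\sqrt{n'/d^{r/2}}$, and the same bound follows from $\nu^*\ge r/2$. In both cases $\omega\ge d^{-1/2}$, so (7) applies and yields

$$\chi_{\rm new}\ge d^{\tau/3}\omega,\qquad\omega_{\rm new}\ge\min\{1/\sqrt2,\ d^{\tau/4}\omega\}.$$

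The assumed lower bounds on $\omega$ are thus preserved. After $K-1$ updates we have $\omega\ge1/\sqrt2$, and the last update gives $\chi\to\infty$. Hence $\min_\pm\|\pm u^{(r)}-\beta\|\to0$ in probability.

**Calibration.** Condition on the $2k$ candidate vectors. For a nondecreasing $h:\mathbb R\to[0,1]$, write $(y-h)^2=y-2yh+h^2$. Both $h$ and $h^2$ are mixtures of indicators of half-lines, including the empty set and the whole line. The uniform law for half-lines bounds the expected largest deviation of the empirical risk from the true risk by $O(n_{cal}^{-1/2})$. This bound covers all such $h$ and all candidates. Compare the selected fit with $h=f$ and the best candidate. Since $f$ is $b/4$-Lipschitz,

$$E(\widehat y(\mathbf x)-y(\mathbf x))^2\le\frac{b^2}{16}\,E\min_{1\le r\le k,\ \pm}\|\pm u^{(r)}-\beta\|^2+O(n_{cal}^{-1/2})\to0.$$

The procedure uses tensors of fixed order and $2k$ isotonic regressions, so its running time is polynomial. This proves (i).

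**Exhaustive search.** Let $\bar H_r$ be $H_r$ clipped to $[-\lambda,\lambda]$. Take a $1/d$-net of the sphere with at most $(3d)^d$ points. For each $r\le k$, let $u^{(r)}$ maximize over this net the absolute value of

$$\frac1n\sum_{i=1}^ns_i\bar H_r(u^\top\mathbf x_i).$$

The expectation of this statistic differs from $a_r(u^\top\beta)^r$ by at most $1/\lambda$. By Hoeffding's inequality and a union bound, its largest deviation from its expectation is $O_P(\lambda\sqrt{d\log d/n})$. This tends to zero when $\nu>1$. For an $r$ with $|a_r|\ge\delta_0$, it follows that $|\beta^\top u^{(r)}|\to1$ in probability. Applying Step 3 to these candidates proves (ii). □
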